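\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm,fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\sgn}{\operatorname{sgn}}

\begin{document}
\title{A Sharp Threshold for Spurious Swap Minima\\ in Gaussian Phase Retrieval of Very Sparse Signals}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how many measurements make the sparsity-constrained least squares model of phase retrieval free of spurious local minima. A support is called a local minimum if no exchange of at most $r$ indices, followed by exact refitting, lowers the loss; $r$ is fixed. The measurements are real, Gaussian and noiseless. For a signal of length $n$ with $k=n^{\theta+o(1)}$ nonzero entries of equal magnitude, $0<\theta<1/8$, the intensity model has a sharp threshold at
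\[
m=\tfrac73\,k^3\log(n/k)/r^2 .
\]
Just above it, the true support is the only local minimum. Just below it, exponentially many local minima are disjoint from the true support. For the amplitude model the constant $7/3$ becomes $2\pi^2-4\pi-4\approx3.17$. Among all models that fit the $p$th power of the amplitudes, $p\ge1$, the intensity model is the unique best one in this sense. The results extend to signals with entries at most $k^{-1/2+o(1)}\|\bx\|$ and no extremely small nonzero entry, and to sparsity budgets overestimated by a factor $k^{o(1)}$.\\
$\mathbf{keywords}$:~~sparse phase retrieval,~~optimization landscape,~~local search,~~sharp threshold
\end{abstract}

\section{Introduction}
\subsection{Phase retrieval problem}
Sparse phase retrieval asks for a $k$-sparse vector $\bx\in\mathbb{R}^n$, up to sign, given
\begin{equation}
y_i=(\ba_i^T\bx)^2,\qquad i=1,\dots,m .
\end{equation}
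Here the $\ba_i\sim\mathcal N(\mathbf 0,\mathbf I_n)$ are independent. For a sparsity budget $s\ge k$ and a power $p\ge1$, consider
\begin{equation}\label{model}
\text{minimize}\quad f_p(\bz)=\frac1{2m}\sum_{i=1}^m\big(|\ba_i^T\bz|^p-y_i^{p/2}\big)^2
\qquad\text{subject to}\quad\|\bz\|_0\le s .
\end{equation}
The case $p=2$ is the intensity model and the case $p=1$ is the amplitude model.

Yuan, Wang and Wang \cite{SWF} built Sparse Wirtinger Flow (SWF) on the intensity model, and made two assertions about it without proof. One is that Gaussian measurements can give it a benign geometry. The other, drawn from experiments, is that sparsity reverses the usual ranking of the two models, so that intensities do better than amplitudes. We give both assertions a precise form and decide them for sufficiently sparse signals.

\subsection{Prior art}
The standard provable algorithms for sparse phase retrieval have two stages, a spectral initialization and a local refinement. Examples are thresholded Wirtinger flow \cite{CLM}, SPARTA \cite{SPARTA}, and the more recent methods of \cite{CLWY,CM}. For general $k$-sparse signals the usual guarantee needs $\mathcal O(k^2\log n)$ measurements. These analyses describe the loss only near $\pm\bx$.

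Without sparsity the global landscape is well studied. The intensity loss has no spurious local minimum when $m\gtrsim n\log^3n$ \cite{SQW}, and $m\gtrsim n\log n$ suffices in the real case \cite{CHLW}. For perturbed amplitude losses $m\gtrsim n$ suffices \cite{CHLW1}. See \cite{McRae} for further results.

Under a sparsity constraint, Euclidean local minimality is uninformative, because the best fit on any support is a local minimum as soon as it has $s$ nonzero entries. The useful notion allows indices to be exchanged \cite{BE}, as in the search performed by GESPAR \cite{GESPAR}. In sparse \emph{linear} regression such a search succeeds from any start with $\mathcal O(k\log n)$ samples \cite{GZ}. Barriers for local methods are known for sparse PCA with discrete signals \cite{BWZ,CSZ}, and an overlap gap is studied for sparse quadratic equations in \cite{Cosse}.

Closest in spirit is the work of Chen, Sheehan and Zadik \cite{CSZ}. In their models the efficient threshold is roughly the geometric mean of the statistical threshold and the threshold of local Markov chains. The exponent $3$ found below agrees with that rule. To our knowledge, neither the order nor the constant of the landscape threshold was known for (\ref{model}).

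\begin{table}[h]
\centering
\begin{tabular}{|l|c|c|}
\hline
Model & Measurements for a benign landscape & Status\\ \hline
Dense, intensity \cite{CHLW} & $\mathcal O(n\log n)$ & sufficient\\ \hline
Dense, perturbed amplitude \cite{CHLW1} & $\mathcal O(n)$ & sufficient\\ \hline
Sparse, linear measurements \cite{GZ} & $\mathcal O(k\log n)$ & sufficient\\ \hline
Sparse, intensity (this paper) & $\frac73k^3\log(n/k)$ & sharp\\ \hline
Sparse, amplitude (this paper) & $(2\pi^2-4\pi-4)k^3\log(n/k)$ & sharp\\ \hline
\end{tabular}
\caption{Global landscape results. The last two rows are for single swaps, $s=k=n^{\theta+o(1)}$ with $0<\theta<1/8$, and nonzero entries of equal magnitude.}
\end{table}

\subsection{Contribution of this paper}
Let $\mu_r$ be the fraction of $\|\bx\|^2$ carried by the $r$ largest entries of $\bx$. With an explicit constant $c_p$, defined in (\ref{constants}), put
\begin{equation}\label{mstar}
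m_p^*=c_p\,\frac{s\log(n/s)}{\mu_r^2}.
\end{equation}
We assume that $k=n^{\theta+o(1)}$, that $s=k^{1+o(1)}$, that $m\le n^4$, and that the signal is spread over its support; see (\ref{regime}). We prove three results.
\begin{itemize}
\item For $1\le p\le2$ and $0<\theta<1$, there is no spurious local minimum above $m_p^*$ (Theorem \ref{above}).
\item For $p\ge1$ and $0<\theta<1/8$, there are exponentially many when $k^{1+\varepsilon}\le m\le(1-\varepsilon)m_p^*$ (Theorem \ref{below}). This range extends far beyond the sample size at which two-stage methods succeed.
\item We have $c_p\ge7/3$, with equality only for $p=2$ (Theorem \ref{best}).
\end{itemize}
These are statements about the model (\ref{model}). They do not bound the cost of refitting, and they do not compare the SWF and SPARTA iterations themselves.

The main difficulty lies in Theorem \ref{below}. One swap changes the optimal loss by far less than the overfitting on a single support, so uniform concentration cannot decide whether a swap helps. We first pass to a model with a planted decoy support. This uses quiet planting \cite{AC,KZ} and a truncated second moment as in \cite{PWB,NZ}. We then rotate one support continuously into another and differentiate the optimal value. This step adapts the Maurey--Pisier rotation argument \cite{Pisier}. It uses no Hessian, so it covers the nonsmooth amplitude loss.

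Section 2 establishes the threshold, Section 3 compares the models, and Section 4 concludes. The longer proofs are in the Appendix.

Bold letters are vectors, $\|\cdot\|$ is the Euclidean norm, $\be_l$ is a coordinate vector, and $\mathbf 1_T$ is the indicator vector of a set $T$. Positive constants $c,C$ depend only on the fixed parameters. All limits are as $n\to\infty$.

\section{Swap minima of the sparse model}
\subsection{The model}
Fix $p\ge1$, an integer $r\ge1$, and $\theta,\varepsilon\in(0,1)$. The signal is deterministic, with $\|\bx\|=1$ and support $S^*$ of size $k$. Throughout the paper,
\begin{equation}\label{regime}
k=n^{\theta+o(1)},\qquad k\le s\le k^{1+o(1)},\qquad
n^{-2}\le|x_j|\le k^{-1/2+o(1)}\ \ (j\in S^*),\qquad m\le n^4 .
\end{equation}
Normalized signals with independent Gaussian nonzero entries satisfy the condition on $\bx$ with probability $1-o(1)$.

For $|T|=s$ let $F(T)$ be the minimum of $f_p$ over vectors supported in $T$. We call $T$ an \emph{$r$-swap minimum} if $F(T)\le F(T')$ for all $T'$ with $|T'|=s$ and $1\le|T'\setminus T|\le r$. It is \emph{strict} if all these inequalities are strict, and \emph{spurious} if $S^*\not\subset T$. If $S^*\subset T$, then $F(T)=0$, and for $m\ge2s-1$ the minimizers on $T$ are almost surely just $\pm\bx$ \cite{BCE}.

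Let $g,g'$ be independent standard Gaussians. Put $M_q=\E|g|^q$, $R=M_{2p}/M_p^2$ and $b_i=\ba_i^T\bx$. Define the score
\[
\Psi(u,b)=\frac{2|u|^p|b|^p}{M_p^2}-\frac{|u|^{2p}}{M_{2p}},\qquad
Q(\bw)=\frac1m\sum_{i=1}^m\Psi(\ba_i^T\bw,b_i),\qquad
V(T)=\max_{\operatorname{supp}\bw\subset T}Q(\bw).
\]
Expanding the square gives $f_p(R^{-1/p}\bw)=f_p(\mathbf 0)-\frac{M_p^2}{2R}Q(\bw)$. So minimizing $F$ is the same as maximizing $V$.

Write $\rho=\rho(\bw)=\bw^T\bx/\|\bw\|$. The mean of $Q$ is
\begin{equation}\label{pop}
\bar Q(\bw)=2\|\bw\|^p\Gamma(\rho)-\|\bw\|^{2p}
=1-(\|\bw\|^p-1)^2+2\|\bw\|^p(\Gamma(\rho)-1),
\end{equation}
where $\Gamma(\rho)=\E|u|^p|b|^p/M_p^2$ for standard Gaussians $u,b$ with correlation $\rho$. From $M_{q+2}=(q+1)M_q$ we get
\begin{equation}\label{herm}
\E|g|^q(g^2-1)=qM_q,\qquad \E|g|^q(g^4-6g^2+3)=q(q-2)M_q .
\end{equation}
By the Hermite expansion, $\Gamma$ is a power series in $\rho^2$ with nonnegative coefficients. It has $\Gamma(1)=R$ and $\Gamma'(1)=p^2M_{2p-2}/M_p^2<\infty$. Hence
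\begin{equation}\label{Gamma}
\Gamma(\rho)=1+\tfrac{p^2}{2}\rho^2+\mathcal O(\rho^4),\qquad p^2\rho\le\Gamma'(\rho)\le p^2\rho+C\rho^3\quad(0\le\rho\le1).
\end{equation}

Let $\psi(u,b)=\Psi(u,b)-\E\Psi(g,b)$, the expectation being over $g$. Let $\Psi'=\partial_u\Psi$, with the convention $\sgn0=0$ when $p=1$. Define
\begin{equation}\label{constants}
\sigma^2=\E\psi(g,g')^2,\qquad \kappa^2=\frac{\E\Psi'(g,g')^2}{\sigma^2},\qquad c_p=\frac{2\sigma^2}{p^4}.
\end{equation}

\begin{lemma}\label{const}
For $p\ge1$ we have $\sigma^2\ge7p^4/6$, with equality exactly when $p=2$. Also $\kappa^2\ge16/7$.
\end{lemma}
\begin{proof}
Put $B(u)=|u|^p/M_p-1$ and $h(u)=2B(u)-(|u|^{2p}/M_{2p}-1)$. Then $\psi(u,b)=2B(u)B(b)+h(u)$, and the two terms are orthogonal. Thus
\begin{equation}\label{sig}
\sigma^2=4(R-1)^2+\E h(g)^2 .
\end{equation}
By (\ref{herm}) and Bessel's inequality, $R-1=\E B(g)^2\ge p^2/2$. Equality holds only if $|u|^p$ is a quadratic polynomial, that is, if $p=2$.

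Again by (\ref{herm}), $h$ is orthogonal to $g^2-1$. Its inner product with $g^4-6g^2+3$ is $2p(p-2)-2p(2p-2)=-2p^2$. So $\E h^2\ge4p^4/24$, with equality for $p=2$. This proves the first claim.

The number $\kappa^2$ is the mean Hermite degree of $\psi$ in $u$, weighted by variance. Only the degrees $2,4,6,\dots$ occur. With $D=2(R-1)\ge p^2$, degree $2$ has weight $p^2D/\sigma^2\le p^2D/(D^2+p^4/6)\le6/7$. Hence $\kappa^2\ge2\cdot\frac67+4\cdot\frac17=\frac{16}7$.
\end{proof}

Finally, set
\begin{equation}\label{nu}
H=s\log(n/s),\qquad \nu=\sigma\sqrt{2H/m}=p^2\mu_r\sqrt{m_p^*/m}.
\end{equation}
We will see that the best wrong support scores about $1+\nu$, while the $r$ largest entries of $\bx$ score about $1+p^2\mu_r$. These scores cross at $m=m_p^*$.

\subsection{Above the threshold}
The first lemma bounds what can be gained by fitting noise.

\begin{lemma}\label{noise}
Let $m\ge k^{1+\varepsilon}$ and $\delta_n\to0$. With probability $1-o(1)$,
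\[
Q(\bw)\le\bar Q(\bw)+(1+o(1))\nu
\]
for all $s$-sparse $\bw$ with $|\|\bw\|-1|\le\delta_n$ and $|\rho(\bw)|\le\delta_n$.
\end{lemma}

The second shows that a very small correlation with $\bx$ is enough to make progress.

\begin{lemma}\label{escape}
Let $1\le p\le2$ and $m\ge m_p^*$, and fix $c_0>0$. With probability $1-o(1)$ the following holds for every $T$ of size $s$ and every maximizer $\bw$ of $Q$ on $T$. We have $Q(\bw)=\bar Q(\bw)+o(1)$. If moreover $S^*\not\subset T$, $V(T)\ge1/2$ and $\rho(\bw)^2\ge c_0/k$, then some single swap strictly increases $V$.
\end{lemma}

\begin{theorem}\label{above}
Assume (\ref{regime}), $1\le p\le2$ and $m\ge(1+\varepsilon)m_p^*$. With probability $1-o(1)$, model (\ref{model}) has no spurious $r$-swap minimum. Consequently, any search that makes improving $r$-swaps with exact refitting until none remains ends at $\pm\bx$, from every initial support.
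\end{theorem}
\begin{proof}
Suppose that $T$ is a spurious $r$-swap minimum, with maximizer $\bw$. Let $\bw_r$ be the restriction of $\bx$ to its $r$ largest entries, scaled to unit norm. Its support can be reached from $T$ by exchanging at most $r$ indices. So (\ref{pop}), (\ref{Gamma}) and Chebyshev's inequality give
\begin{equation}\label{low}
Q(\bw)\ge Q(\bw_r)\ge1+(1-o(1))p^2\mu_r .
\end{equation}
Put $c_0=\frac12(1-(1+\varepsilon)^{-1/2})$. By Lemma \ref{escape}, $\rho(\bw)^2<c_0/k\le c_0\mu_r$ and $\bar Q(\bw)\ge1-o(1)$. Then (\ref{pop}) forces $\|\bw\|=1+o(1)$. Lemma \ref{noise} and (\ref{nu}) yield
\[
Q(\bw)\le1+\big(c_0+(1+\varepsilon)^{-1/2}+o(1)\big)p^2\mu_r=1+(1-c_0+o(1))p^2\mu_r ,
\]
which contradicts (\ref{low}).
\end{proof}

\subsection{Below the threshold}
In this subsection $\theta<1/8$ and $k^{1+\varepsilon}\le m\le(1-\varepsilon)m_p^*$. Put $\tau=\theta/(1-\theta)<1/7$. Fix $\eta\in(0,\varepsilon/2)$ so small that
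\begin{equation}\label{eta}
\frac{16}7\sqrt{1-\eta}-8\sqrt{\tau/7}\ >\ \frac87\ >\ \frac{1+\tau}{\sqrt{1-\eta}} .
\end{equation}
Define the truncated score
\[
\tilde\Psi(u,b)=\Psi\big(\min(|u|,\log^2n),\min(|b|,\log n)\big).
\]
Let $\phi(u,b)$ be $\tilde\Psi(u,b)-\E\tilde\Psi(g,b)$, scaled so that $\E\phi(g,g')^2=1$. Put
\[
\lambda=\sqrt{2(1-\eta)H/m},\qquad \nu_0=\sigma\lambda=\sqrt{1-\eta}\,\nu .
\]
Since $\lambda$ is polynomially small in $n$, we have $\sup|\lambda\phi|=o(1)$. For a set $T$ of size $s$ disjoint from $S^*$, let
\[
\bz_T=\mathbf 1_T/\sqrt s,\qquad L_T=\prod_{i=1}^m\big(1+\lambda\phi(\ba_i^T\bz_T,b_i)\big).
\]
The variable $\ba_i^T\bz_T$ is independent of $b_i$, so each factor has mean one. Let $\PP_T$ be the law with density $L_T$ relative to the true Gaussian law $\PP$. Under $\PP_T$ the rows are still i.i.d., and $\bz_T$ is a planted decoy. Put $\tilde L_T=L_T\mathbf 1\{\log L_T\le(1-\eta/2)H\}$.

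\begin{lemma}\label{quiet}
Let $Y$ be the average of $\tilde L_T$ over all such $T$. Under $\PP$ we have $\E(Y-1)^2\to0$.
\end{lemma}

\begin{lemma}\label{stable}
Under $\PP_T$, the set $T$ is a strict $r$-swap minimum with probability $1-o(1)$.
\end{lemma}

\begin{theorem}\label{below}
Assume (\ref{regime}), $p\ge1$, $\theta<1/8$ and $k^{1+\varepsilon}\le m\le(1-\varepsilon)m_p^*$. With probability $1-o(1)$, model (\ref{model}) has at least $\exp(cs\log n)$ strict $r$-swap minima that are disjoint from $S^*$.
\end{theorem}
\begin{proof}
Form $Y'$ from $Y$ by replacing $\tilde L_T$ with zero whenever $T$ is not a strict $r$-swap minimum. By symmetry and Lemma \ref{stable},
\[
\E|Y-Y'|\le\PP_T(T\text{ is not a strict $r$-swap minimum})\to0 .
\]
So $Y'\ge1/2$ with probability $1-o(1)$, by Lemma \ref{quiet}. Every $\tilde L_T$ is at most $e^{(1-\eta/2)H}$. The number of nonzero terms in $Y'$ is therefore at least $\frac12\binom{n-k}{s}e^{-(1-\eta/2)H}\ge e^{\eta H/3}$.
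\end{proof}

\section{Comparison of the models}
\begin{theorem}\label{best}
We have $c_2=7/3$, $c_1=2\pi^2-4\pi-4$, and $c_p>7/3$ for every $p\ge1$ other than $2$. Fix such a $p$, assume (\ref{regime}) with $\theta<1/8$, and suppose that
\[
\frac{m\mu_r^2}{s\log(n/s)}\longrightarrow\gamma\in\Big(\frac73,\ c_p\Big).
\]
Then with probability $1-o(1)$, on the same data, the intensity model has no spurious $r$-swap minimum and the model with power $p$ has at least $\exp(cs\log n)$ of them.
\end{theorem}
\begin{proof}
Lemma \ref{const} gives the value of $c_2$ and the strict inequality. For $p=1$ we have $R=\pi/2$ and $\E h^2=2\pi-6$, so (\ref{sig}) gives $\sigma^2=\pi^2-2\pi-2$. The last claim follows from Theorems \ref{above} and \ref{below}.
\end{proof}

In this regime the amplitude model needs about $36\%$ more measurements than the intensity model to become benign. Formula (\ref{mstar}) also gives the cost of overestimating the sparsity, another question raised by the experiments in \cite{SWF}. Using a budget $s=k^{1+o(1)}$ in place of $k$ multiplies the threshold by $(1+o(1))s/k$.

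\section{Conclusion}
For spread signals with $k=n^{\theta+o(1)}$ and $0<\theta<1/8$, the model behind SWF does have a benign geometry, but only from $k^{3+o(1)}$ measurements onward. At that scale the intensity loss is strictly better than every other power loss with $p\ge1$. We have not proved that $m_p^*$ is necessary when $\theta\ge1/8$, or that it is sufficient when $p>2$. Complex signals, noise and growing $r$ are also left open.

\begin{thebibliography}{99}\small
\bibitem{SWF} Z. Yuan, Q. Wang, H. Wang. Phase retrieval via sparse Wirtinger flow. arXiv:1704.03286.
\bibitem{CLM} T. T. Cai, X. Li, Z. Ma. Optimal rates of convergence for noisy sparse phase retrieval via thresholded Wirtinger flow. \emph{Ann. Statist.} 44, 2016.
\bibitem{SPARTA} G. Wang, L. Zhang, G. B. Giannakis, M. Ak\c{c}akaya, J. Chen. Sparse phase retrieval via truncated amplitude flow. arXiv:1611.07641.
\bibitem{CLWY} J.-F. Cai, Y. Long, R. Wen, J. Ying. A fast and provable algorithm for sparse phase retrieval. arXiv:2309.02046.
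\bibitem{CM} J. Chen, A. Maleki. Instance optimal sparse recovery from nonlinear observations: a unified framework. arXiv:2609.02120.
\bibitem{SQW} J. Sun, Q. Qu, J. Wright. A geometric analysis of phase retrieval. \emph{Found. Comput. Math.} 18, 2018.
\bibitem{CHLW} J.-F. Cai, M. Huang, D. Li, Y. Wang. Nearly optimal bounds for the global geometric landscape of phase retrieval. arXiv:2204.09416.
\bibitem{CHLW1} J.-F. Cai, M. Huang, D. Li, Y. Wang. The global landscape of phase retrieval I: perturbed amplitude models. arXiv:2112.07993.
\bibitem{McRae} A. D. McRae. Phase retrieval and matrix sensing via benign and overparametrized nonconvex optimization. arXiv:2505.02636.
\bibitem{BE} A. Beck, Y. C. Eldar. Sparsity constrained nonlinear optimization: optimality conditions and algorithms. \emph{SIAM J. Optim.} 23, 2013.
\bibitem{GESPAR} Y. Shechtman, A. Beck, Y. C. Eldar. GESPAR: efficient phase retrieval of sparse signals. \emph{IEEE Trans. Signal Process.} 62, 2014.
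\bibitem{GZ} D. Gamarnik, I. Zadik. Sparse high-dimensional linear regression: algorithmic barriers and a local search algorithm. arXiv:1711.04952.
\bibitem{BWZ} G. Ben Arous, A. S. Wein, I. Zadik. Free energy wells and overlap gap property in sparse PCA. \emph{COLT}, 2020.
\bibitem{CSZ} Z. Chen, C. Sheehan, I. Zadik. On the low-temperature MCMC threshold: the cases of sparse tensor PCA, sparse regression, and a geometric rule. arXiv:2408.00746.
\bibitem{Cosse} A. Cosse. Sparse recovery from quadratic equations, part II: hardness and incoherence. arXiv:2412.19341.
\bibitem{AC} D. Achlioptas, A. Coja-Oghlan. Algorithmic barriers from phase transitions. \emph{FOCS}, 2008.
\bibitem{KZ} F. Krzakala, L. Zdeborov\'a. Hiding quiet solutions in random constraint satisfaction problems. \emph{Phys. Rev. Lett.} 102, 2009.
\bibitem{PWB} A. Perry, A. S. Wein, A. S. Bandeira. Statistical limits of spiked tensor models. \emph{Ann. Inst. Henri Poincar\'e Probab. Stat.} 56, 2020.
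\bibitem{NZ} J. Niles-Weed, I. Zadik. The all-or-nothing phenomenon in sparse tensor PCA. \emph{NeurIPS}, 2020.
\bibitem{Pisier} G. Pisier. Probabilistic methods in the geometry of Banach spaces. \emph{Lecture Notes in Math.} 1206, 1986.
\bibitem{BCE} R. Balan, P. Casazza, D. Edidin. On signal reconstruction without phase. \emph{Appl. Comput. Harmon. Anal.} 20, 2006.
\bibitem{BLM} S. Boucheron, G. Lugosi, P. Massart. \emph{Concentration Inequalities}. Oxford, 2013.
\bibitem{KC} A. K. Kuchibhotla, A. Chakrabortty. Moving beyond sub-Gaussianity in high-dimensional statistics. \emph{Inf. Inference} 11, 2022.
\end{thebibliography}

\section{Appendix}
\subsection{Preliminaries}
We write $\E_m$ for the average over the $m$ rows, and $\Lambda$ for a power of $\log n$ that may change between occurrences. An event holds \emph{with overwhelming probability} (w.o.p.) if it fails with probability less than every fixed power of $1/n$. Always $k^{1+\varepsilon}\le m\le n^4$, so $\Lambda\nu\to0$ and $\nu\ge cn^{-2}$.

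For i.i.d. copies of a variable $X$, each of the following holds with probability at least $1-2e^{-t}$:
\begin{align}
|\E_mX-\E X|&\le\sqrt{2t\operatorname{Var}X/m}+Kt/m &&\text{if }|X|\le K,\label{bern}\\
\E_mX-\E X&\ge-\sqrt{2t\,\E X^2/m} &&\text{if }X\ge0,\label{pos}\\
|\E_mX-\E X|&\le C\|X\|_*\big(\sqrt{t/m}+t^2/m\big) &&\text{where }\|X\|_*=\sup_{q\ge1}q^{-2}\|X\|_{L^q}.\label{weib}
\end{align}
See \cite[Chapter 2]{BLM} for the first two and \cite[Theorem 3.1]{KC} for the third. A product of four standard sub-Gaussian variables has $\|X\|_*\le C$. We also use (\ref{bern}) with $K=\Lambda$ for variables bounded by a fixed polynomial in a few Gaussians. Truncating such a variable at $\Lambda$ changes no sample w.o.p., and changes the mean by less than any power of $1/n$.

Under $\PP$ and under $\PP_T$, each row has density in $[1/2,2]$ relative to the Gaussian law. So w.o.p. all $|a_{ij}|$ and $|b_i|$ are at most $\log n$, and then $Q$ is $n^{\mathcal O(1)}$-Lipschitz on bounded sets.

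Let $\mathcal B$ be the set of $(s+r)$-sparse vectors in a ball of any fixed radius. For fixed $D$ it has an $n^{-D}$-net with $e^{\mathcal O(H)}$ points. A \emph{fine net argument} means a union bound over such a net, with $t=\mathcal O(H)$, followed by Lipschitz extension at an additive cost $n^{-10}$.

We will also use that $\Psi(\ba^T\bw,b)$ and $\Psi'(\ba^T\bw,b)$ are uniformly continuous in $\bw$ on $\{c\le\|\bw\|\le C\}$, in every $L^q$ with $q<\infty$. This follows from dominated convergence. It is uniform in $n$ because only inner products matter.

Let $\tilde Q(\bw)=\E_m\tilde\Psi(\ba^T\bw,b)$, and let $\tilde Z$ be $\tilde Q$ minus its mean. On $\mathcal B$ the means of $Q$ and $\tilde Q$ differ by less than any power of $1/n$.

\begin{lemma}\label{prelim}
Under $\PP$ or $\PP_T$, the following hold w.o.p.
\begin{itemize}
\item[(a)] For a given function $h$ that is bounded by $\Lambda$ and $\Lambda$-Lipschitz, $\E_mh(\ba^T\bw)$ is within $o(1)$ of its mean, uniformly on $\mathcal B$.
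\item[(b)] Every $s$-sparse $\bw$ with $Q(\bw)\ge0$ has $\|\bw\|\le C_0$, for a constant $C_0\ge R^{1/p}$.
\item[(c)] $Q\le\tilde Q$ everywhere. There is $\delta=1/\Lambda$ such that $|\tilde Z(\bw)-\tilde Z(\bw')|=o(\nu)$ uniformly over $\bw,\bw'\in\mathcal B$ with $\|\bw-\bw'\|\le\delta$.
\end{itemize}
\end{lemma}
\begin{proof}
(a) Inequality (\ref{bern}) and a fine net give a deviation at most $\Lambda\nu$.

(b) If $Q(\bw)\ge0$, Cauchy--Schwarz gives $\E_m|\ba^T\bw|^{2p}\le C\E_m|b|^{2p}\le C$. Part (a), applied to unit vectors with $h(u)=\min(u^2,1)$, gives $\E_m(\ba^T\bw)^2\ge c\|\bw\|^2$.

(c) The function $\Psi$ decreases in $|u|$ for $|u|\ge R^{1/p}|b|$. Hence $\Psi\le\tilde\Psi$ when $|b|\le\log n$. An increment of $\tilde\Psi$ is at most $\Lambda|\ba^T(\bw-\bw')|$, which is sub-Gaussian. Hoeffding's inequality and a fine net give $|\tilde Z(\bw)-\tilde Z(\bw')|\le\Lambda\nu\|\bw-\bw'\|+n^{-10}$.
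\end{proof}

\subsection{Proofs above the threshold}
\noindent\textbf{Proof of Lemma \ref{noise}.}
Take a $\delta$-net of the set in the statement, with $\delta$ from Lemma \ref{prelim}(c). It needs at most $\binom ns(C/\delta)^s=e^{(1+o(1))H}$ points. For a net point $\bw$, the variable $\ba^T\bw$ is $o(1)$-close to a standard Gaussian independent of $b$. Therefore
\[
X=\tilde\Psi(\ba^T\bw,b)-\E_g\tilde\Psi(g,b)
\]
has variance $\sigma^2+o(1)$. By (\ref{bern}) with $t=(1+o(1))H$, all these averages deviate by at most $(1+o(1))\nu+\Lambda\nu^2$. The subtracted term does not depend on $\bw$, and its average fluctuates by $\mathcal O(m^{-1/2})=o(\nu)$ in probability. Lemma \ref{prelim}(c) finishes the proof.\qed

\medskip
\noindent\textbf{Proof of Lemma \ref{escape}.}
Let $Z=Q-\bar Q$, $\bw^\natural=R^{1/p}\bx$ and $d(\bw)=\min_\pm\|\bw\pm\bw^\natural\|$. Since $m\ge m_p^*$, (\ref{regime}) gives
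\[
\sqrt{H/m}+H^2/m\le k^{-1+o(1)} .
\]

\smallskip\noindent\textbf{Bound for one increment.}
Up to a function of $b$ alone, $\Psi(u,b)$ equals $-(|u|^p-R|b|^p)^2/M_{2p}$. Factor the difference of two such squares, and use $\big||u|^p-|u'|^p\big|\le2|u-u'|(1+|u|+|u'|)$, valid for $p\le2$. For $\bw,\bw'\in\mathcal B$ this gives
\[
\|\Psi(\ba^T\bw,b)-\Psi(\ba^T\bw',b)\|_*\le C\|\bw-\bw'\|\,(d(\bw)+d(\bw')).
\]
By (\ref{weib}) and a fine net, w.o.p. for all such pairs,
\begin{equation}\label{lip}
|Z(\bw)-Z(\bw')|\le k^{-1+o(1)}\|\bw-\bw'\|\,(d(\bw)+d(\bw'))+n^{-10}.
\end{equation}
Taking $\bw'=\mathbf 0$ and using Lemma \ref{prelim}(b) proves the first claim of the lemma.

\smallskip\noindent\textbf{The swap.}
Let $T,\bw$ satisfy the remaining hypotheses, with the sign chosen so that $\rho=\rho(\bw)>0$. Since $\bar Q(\bw)\ge1/2-o(1)$, we have $c\le\|\bw\|\le C_0$. Let $U=S^*\setminus T$ and $E=\|\bx_U\|^2$. The set $T\setminus S^*$ has at least $|U|$ elements. Let $j$ be the one with the smallest $|w_j|$.

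For $l\in U$ and $0<\alpha\le\min\{1,|x_l|/(2\rho)\}$, put $t=\alpha\|\bw\|$ and
\[
\bw_l=\bw+t\sgn(x_l)\be_l,\qquad
\bw_l'=\|\bw\|\,\frac{\bw_l-w_j\be_j}{\|\bw_l-w_j\be_j\|}.
\]
The vector $\bw_l'$ is supported in $(T\setminus\{j\})\cup\{l\}$ and has the same norm as $\bw$. Because $x_j=0$,
\[
\rho(\bw'_l)\ge\frac{\rho+\alpha|x_l|}{\sqrt{1+\alpha^2}}\ge\rho+\frac{\alpha|x_l|}{2}-\frac{\rho\alpha^2}{2}\ge\rho+\frac{\alpha|x_l|}4 .
\]
So (\ref{pop}) and (\ref{Gamma}) give
\begin{equation}\label{gain}
\bar Q(\bw_l')-\bar Q(\bw)\ge c\rho\alpha|x_l| .
\end{equation}
It remains to choose $l$ and $\alpha$ so that the change in $Z$ does not cancel this gain.

\smallskip\noindent\textbf{The case $E<1/2$.}
By (\ref{pop}), $\Gamma(\rho)^2\ge\bar Q(\bw)$. Comparing $\bw$ with the best multiple of $\bx_T$ gives $\bar Q(\bw)\ge\Gamma(2^{-1/2})^2-o(1)$. Hence $\rho\ge c$.

For bounded $\mathbf v$, with $\Gamma=\Gamma(\rho(\mathbf v))$, the quantity
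\[
\bar Q(\bw^\natural)-\bar Q(\mathbf v)=(R^2-\Gamma^2)+(\|\mathbf v\|^p-\Gamma)^2
\]
lies between $c\,d(\mathbf v)^2$ and $C\,d(\mathbf v)^2$, by (\ref{Gamma}). By (\ref{lip}) the same holds for $Q$ on $\mathcal B$, up to $n^{-10}$. Since $Q(\bw)\ge Q(\bw^\natural_T)$ and $E\ge n^{-4}$, we obtain $d(\bw)^2\le CE$.

Take $l\in U$ with the largest $|x_l|$, and $\alpha=|x_l|/2$. Then $w_j^2\le CE/|U|\le Cx_l^2$, so $\|\bw_l'-\bw\|\le C|x_l|$. Also $d(\bw)+d(\bw_l')\le C\sqrt E\le C\sqrt k|x_l|$. By (\ref{lip}), $Z$ changes by at most $k^{-1/2+o(1)}x_l^2+n^{-10}=o(x_l^2)$. The gain (\ref{gain}) is at least $cx_l^2$, so the swap improves $V$.

\smallskip\noindent\textbf{The case $E\ge1/2$.}
The set $U'=\{l\in U:x_l^2\ge1/(4k)\}$ carries energy at least $1/4$. Hence $|U'|\ge k^{1-o(1)}$ and $|w_j|\le k^{-1/2+o(1)}$. Take $\alpha=\min\{k^{-1/4},1/(4\rho\sqrt k)\}$. For every $l\in U'$, (\ref{gain}) and (\ref{lip}) give
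\begin{equation}\label{A1}
\bar Q(\bw_l')-\bar Q(\bw)\ge ck^{-5/4},\qquad |Z(\bw_l')-Z(\bw_l)|\le k^{-3/2+o(1)} .
\end{equation}
The first bound uses $\rho^2\ge c_0/k$. The second uses $\|\bw_l'-\bw_l\|\le2|w_j|+Ct^2$.

The increment $Z(\bw_l)-Z(\bw)$ is controlled on average over $l$. Regard $T$, $\bw$ and $t\le C_0k^{-1/4}$ as fixed for the moment. Put $u=\ba^T\bw$, $v_l=t\sgn(x_l)a_l$ and
\[
X=\frac1{|U'|}\sum_{l\in U'}\big(\Psi(u+v_l,b)-\Psi(u,b)\big).
\]
Let $D_q(u,v)=|u+v|^q-|u|^q-q|u|^{q-1}\sgn(u)v$, which is nonnegative by convexity. Then $X=X_1+X_2$, where
\[
X_1=\frac1{|U'|}\sum_{l\in U'}\Big(\Psi'(u,b)v_l-\frac{D_{2p}(u,v_l)}{M_{2p}}\Big),\qquad
X_2=\frac{2|b|^p}{M_p^2|U'|}\sum_{l\in U'} D_p(u,v_l).
\]
The average of the $v_l$ is Gaussian with variance $t^2/|U'|$, and $D_{2p}(u,v)\le Cv^2(1+|u|+|v|)^2$. So $\|X_1\|_*\le C(t|U'|^{-1/2}+t^2)\le k^{-1/2+o(1)}$.

Treating the cases $|v|\le|u|/2$ and $|v|>|u|/2$ separately gives $D_p(u,v)\le C|v|^q|u|^{p-q}$ for $p\le q\le2$. Take $q=\max(p,7/5)$. Since $\E|u|^{-24/25}\le C$, H\"older's inequality gives $\|X_2\|_{L^2}\le Ct^{7/5}\le Ck^{-7/20}$.

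Apply (\ref{weib}) to $X_1$ and (\ref{pos}) to $X_2$. The sum $X$ is Lipschitz in $(\bw,t)$, so a fine net argument applies to it, together with a union bound over $T$. Thus w.o.p., for all $T,\bw,t$ as above,
\[
\frac1{|U'|}\sum_{l\in U'}\big(Z(\bw_l)-Z(\bw)\big)\ge-k^{-27/20+o(1)} .
\]
Since $27/20>5/4$, this and (\ref{A1}) give $Q(\bw_l')>Q(\bw)$ for some $l\in U'$.\qed

\subsection{Proofs below the threshold}
\noindent\textbf{Proof of Lemma \ref{quiet}.}
Under $\PP_T$, the variable $\log L_T$ has mean $m(\lambda^2/2+\mathcal O(\lambda^3))=(1-\eta+o(1))H$ and variance $\mathcal O(H)$. So $\E\tilde L_T\to1$ by Chebyshev's inequality. It remains to show that $\E Y^2\le1+o(1)$.

Let $|T\cap T'|=j=qs$. The function $\phi$ is even in $u$ and centered given $b$, so its Hermite expansion in $u$ starts at degree two. Therefore
\[
\E\,\phi(\ba^T\bz_T,b)\,\phi(\ba^T\bz_{T'},b)\le q^2 .
\]
This gives $\E\tilde L_T\tilde L_{T'}\le(1+\lambda^2q^2)^m\le e^{2Hq^2}$.

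For independent uniform $T,T'$, overlap $j$ has probability at most $\binom sj(2s/n)^j$. The overlap $j=0$ contributes at most $1$ to $\E Y^2$. The overlaps $1\le j\le s/10$ contribute at most $\sum_{j\ge1}(2s^2n^{-4/5})^j=o(1)$.

For $q>1/10$ put $\alpha=1/(1+q^2)$. Taylor expansion in each row gives
\[
\E(L_TL_{T'})^\alpha\le\Big(1+\lambda^2\big(\alpha(\alpha-1)+\alpha^2q^2\big)+\mathcal O(\lambda^3)\Big)^m=e^{o(H)},
\]
because the coefficient of $\lambda^2$ vanishes. Also $\tilde L_T\le L_T^\alpha e^{(1-\alpha)(1-\eta/2)H}$ and $2(1-\alpha)\le q$. Hence $\E\tilde L_T\tilde L_{T'}\le e^{(1-\eta/2)qH+o(H)}$. This overlap has probability at most $e^{-qH+o(H)}$, so all such overlaps together contribute $o(1)$.\qed

\medskip
\noindent\textbf{Proof of Lemma \ref{stable}.}
Probabilities now refer to $\PP_T$. We write $\E_T$ for its expectation and keep $\E$ for the Gaussian one. Put $\bz=\bz_T$ and $\bar Q_T=\E_TQ$. By (\ref{nu}) and $\eta<\varepsilon/2$,
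\begin{equation}\label{gap}
p^2\mu_r\le\nu_0-c\nu .
\end{equation}

\smallskip\noindent\textbf{Localization.}
Let $\mathcal W$ consist of the vectors of norm at most $C_0$ with at most $r$ nonzero entries outside $T$. It has a $\delta$-net with $n^r(C/\delta)^{s+r}=e^{o(H)}$ points. By (\ref{bern}) and Lemma \ref{prelim}(c), w.o.p. $Q\le\bar Q_T+o(\nu)$ on $\mathcal W$.

For $\bw\in\mathcal W$ put $q=\bw^T\bz/\|\bw\|$. Since $T\cap S^*=\emptyset$, we have $\rho(\bw)^2\le\mu_r(1-q^2)$. Moreover,
\[
\bar Q_T(\bw)=\bar Q(\bw)+\lambda\,\E\,\phi(\ba^T\bz,b)\Psi(\ba^T\bw,b).
\]
By (\ref{pop}), $\bar Q_T(\bw)\ge1-o(1)$ forces $\|\bw\|=1+o(1)$. For such $\bw$ the last expectation is at most $\sigma q^2+o(1)$, by continuity and the Hermite expansion of $\psi$. It equals $\sigma+o(1)$ when $q\to1$. So
\[
\bar Q_T(\bw)\le1+p^2\mu_r(1-q^2)+\nu_0q^2+o(\nu).
\]
Together with (\ref{gap}), this gives two facts.
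\begin{itemize}
\item[(L1)] W.o.p., every $\bw\in\mathcal W$ with $Q(\bw)\ge1+\nu_0-o(\nu)$ is within $o(1)$ of $\pm\bz$.
\item[(L2)] A deterministic unit vector $\bw\in\mathcal W$ within $o(1)$ of $\bz$ has $Q(\bw)\ge1+\nu_0-o(\nu)$ w.o.p.
\end{itemize}
In each statement, the error term in the conclusion is a deterministic sequence determined by the one in the hypothesis.

\smallskip\noindent\textbf{Rotating the support.}
Let $J\subset T$ with $1\le|J|\le r$. Let $\bz^J$ be the normalization of $\mathbf 1_{T\setminus J}$. Let $\mathcal C_J$ be the space of vectors supported in $T\setminus J$ and orthogonal to $\bz$. Call a unit vector $\be$ \emph{admissible} if either $\be=\be_J:=\mathbf 1_J/\sqrt{|J|}$, or $\be$ is $r$-sparse and vanishes on $T$. Define
\[
\bw_\beta=\bz^J\cos\beta+\be\sin\beta,\qquad
G_{J,\be}(\beta)=\max\big\{Q(\alpha\bw_\beta+\bh):\ \bh\in\mathcal C_J,\ \alpha^2+\|\bh\|^2\le C_0^2\big\}.
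\]
The value $G_J=G_{J,\be}(0)$ does not depend on $\be$. For $\be=\be_J$ the path reaches $\bz$ at $\beta_J=\arcsin\sqrt{|J|/s}$, and
\begin{equation}\label{VT}
V(T)\ge G_{J,\be_J}(\beta_J).
\end{equation}

Suppose that a competitor $T'=(T\setminus J)\cup I$, with $I\cap T=\emptyset$ and $|I|=|J|$, has $V(T')\ge V(T)$. Then $V(T')\ge Q(\bz)$. By Lemma \ref{prelim}(b), (L1) and (L2), w.o.p. every such competitor satisfies
\begin{equation}\label{VT'}
V(T')=G_{J,\be}(\beta)\quad\text{for some $\be$ supported in $I$ and some }|\beta|\le\delta_n .
\end{equation}
Here $\delta_n\to0$ is deterministic, and we may take $\delta_n\ge\beta_J$.

Fix $J$, an admissible $\be$, and $|\beta|\le\delta_n$. A dot denotes the derivative in $\beta$. Put
\[
u=\ba^T\bw_\beta,\quad v=\ba^T\dot\bw_\beta,\quad q=\bz^T\bw_\beta,\quad\rho=\bx^T\bw_\beta,\quad\Delta=|\beta|+s^{-1/2}.
\]
Then $|\dot q|\le C\Delta$, $|\rho\dot\rho|\le\mu_r|\beta|\le C\nu\Delta$, and $\sqrt{\log n/m}\le C\nu\Delta$. Define the random vector
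\[
\boldsymbol\zeta=(\E_m-\E_T)\big[\Psi'(\ba^T\bz,b)\,\ba\big].
\]
We claim that for each fixed $D$, with probability at least $1-n^{-D}$,
\begin{equation}\label{der}
\dot G_{J,\be}(\beta)=2p^2\rho\dot\rho+\kappa^2\nu_0\dot q+\boldsymbol\zeta^T\be+o(\nu\Delta)
\end{equation}
whenever the derivative exists. The error is uniform in $J,\be,\beta$.

Let $\mathcal F$ be generated by the $u_i$, the $|b_i|$, and the projections of the $\ba_i$ onto $\mathcal C_J$. The maximization defining $G_{J,\be}(\beta)$ depends only on these data. Choose an $\mathcal F$-measurable maximizer $\hat\bw=\hat\alpha\bw_\beta+\hat\bh$ with $\hat\alpha\ge0$, and put $\hat u=\ba^T\hat\bw$.

The function $\beta'\mapsto Q(\hat\alpha\bw_{\beta'}+\hat\bh)$ touches $G_{J,\be}$ from below at $\beta$. For $p>1$ it is differentiable. For $p=1$, replacing $|u|$ by $\sgn(\hat u)u$ in the first term of $\Psi$ gives a differentiable function that also touches from below. So wherever $\dot G_{J,\be}$ exists,
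\[
\dot G_{J,\be}(\beta)=\hat\alpha\,\E_m[\Psi'(\hat u,b)v]=P_1+P_2+P_3 ,
\]
where, with $\xi=\hat\alpha\Psi'(\hat u,b)-\Psi'(u,b)$,
\[
P_1=\E_T[\Psi'(u,b)v],\qquad P_2=(\E_m-\E_T)[\Psi'(u,b)v],\qquad P_3=\E_m[\xi v].
\]

\smallskip\noindent\textbf{The conditional law of $v$.}
Under the Gaussian law, $u$ and $v$ are independent. Given $(u,b)$, the variable $v$ is Gaussian with variance at most $1$ and mean $\dot\rho(b-\rho u)/(1-\rho^2)$. Also $\E[b\mid u,|b|]=|b|\tanh\big(\rho u|b|/(1-\rho^2)\big)$. Hence
\begin{equation}\label{cm0}
\big|\E[v\mid u,|b|]\big|\le C|\rho\dot\rho|\,|u|(1+b^2).
\end{equation}

Write $\ba^T\bz=W+\dot qv$. The vector $\bz-q\bw_\beta-\dot q\dot\bw_\beta$ is either $\mathbf 0$ or $\mathbf 1_J/\sqrt s$. So $W-qu$ is independent of $(u,v,b)$ under the Gaussian law. With $\phi'=\partial_u\phi$,
\begin{equation}\label{split}
\phi(\ba^T\bz,b)=\phi(W,b)+\dot qv\int_0^1\phi'(W+t\dot qv,b)\,dt,\qquad|\phi'(u,b)|\le C(1+|u|+|b|)^{2p-1}.
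\end{equation}
Since $\phi$ is even in $b$, the term $\phi(W,b)$ is independent of $v$ given $(u,|b|)$. Bayes' formula, (\ref{cm0}) and (\ref{split}) now give
\begin{equation}\label{cm}
\big|\E_T[v\mid u,|b|]\big|\le C\big(|\rho\dot\rho|+\lambda|\dot q|\big)(1+|u|+|b|)^{C}\le C\nu\Delta(1+|u|+|b|)^{C}.
\end{equation}
The conditional law of $v$ under $\PP_T$ has density at most $4$ relative to its conditional law under $\PP$. As $|\dot\rho|\log n=o(1)$, it has bounded sub-Gaussian norm whenever $|u|,|b|\le\log n$.

\smallskip\noindent\textbf{Bound for $P_1$.}
We have $P_1=\E[\Psi'(u,b)v]+\lambda\E[\phi(\ba^T\bz,b)\Psi'(u,b)v]$. The first term is the derivative of $\bar Q(\bw_\beta)$, namely $2\Gamma'(\rho)\dot\rho=(2p^2+o(1))\rho\dot\rho$.

Insert (\ref{split}) in the second term. By (\ref{cm0}), $\phi(W,b)$ contributes $\mathcal O(\lambda|\rho\dot\rho|)$. For the integral, note that $W+t\dot qv$ is $o(1)$-close to $u$, and that $u,v,b$ have correlations $o(1)$. So the integral contributes $\lambda\dot q\,(\E\Psi'(g,g')^2/\sigma+o(1))$. Altogether,
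\[
P_1=2p^2\rho\dot\rho+\kappa^2\nu_0\dot q+o(\nu\Delta).
\]

\smallskip\noindent\textbf{Bound for $P_2$.}
Both $\|\bw_\beta-\bz\|$ and $\|\dot\bw_\beta-\be\|$ are $o(1)$. So the variable $\Psi'(u,b)v-\Psi'(\ba^T\bz,b)\ba^T\be$ has variance $o(1)$. By (\ref{bern}) with $t=(D+1)\log n$,
\[
P_2=\boldsymbol\zeta^T\be+o\big(\sqrt{\log n/m}\big).
\]

\smallskip\noindent\textbf{Bound for $P_3$.}
We first show that $\E_m\xi^2=o(1)$ w.o.p. By (L1) and (L2), $\|\hat\bw-\bw_\beta\|=o(1)$ and $\hat\alpha=1+o(1)$.

Let $\hat\bw^{(i)}$ maximize the score without row $i$, over the same set. It is independent of $\ba_i$, so $|\ba_i^T\hat\bw^{(i)}|\le\log n$ w.o.p. Adding the optimality inequalities for $\hat\bw$ and $\hat\bw^{(i)}$ gives
\[
\Psi(\hat u_i,b_i)\ge\Psi(\ba_i^T\hat\bw^{(i)},b_i)\ge-C\log^{2p}n .
\]
Hence $\max_i|\hat u_i|\le C\log n$ w.o.p. Lemma \ref{prelim}(a), with $h(u)=\min(|u|,\log^2n)^{8p}$, then gives $\E_m|\hat u|^{8p}\le C$. So $\E_m\xi^4\le C$. The same lemma gives $\E_m\min(|\hat u-u|,1)=o(1)$.

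For fixed $\epsilon>0$, all but a fraction $C\epsilon$ of the rows satisfy $\epsilon\le|u_i|\le1/\epsilon$ and $|b_i|\le1/\epsilon$. The function $\Psi'$ is uniformly continuous near this set. So $\xi\to0$ in empirical measure, and the fourth moment bound yields $\E_m\xi^2=o(1)$.

The $\xi_i$ are $\mathcal F$-measurable. The space $\mathcal C_J$ is orthogonal to $\bx,\bz,\bw_\beta$ and $\dot\bw_\beta$. Therefore, given $\mathcal F$, the $v_i$ are independent and have the conditional law studied above. By (\ref{cm}) and Cauchy--Schwarz, their conditional means contribute $o(\nu\Delta)$ to $P_3$. By Hoeffding's inequality, the centered parts contribute at most $C\sqrt{D\,\E_m\xi^2\,\log n/m}=o(\nu\Delta)$. This proves (\ref{der}).

\smallskip\noindent\textbf{Integration.}
W.o.p. the functions $G_{J,\be}(\beta)$ are $n^{\mathcal O(1)}$-Lipschitz in $(\be,\beta)$, and $\|\boldsymbol\zeta\|\le n^{\mathcal O(1)}$. Since $r$ is fixed, we may restrict $\be$ to a net of polynomial size, at an additive cost $n^{-10}$. There are also only polynomially many sets $J$.

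Now take $D$ large. By Fubini's theorem and Markov's inequality, with probability $1-o(1)$ the set of $\beta$ where (\ref{der}) fails contributes at most $n^{-10}$ to the integral along each of these paths. We have $q=\cos(\beta_J-\beta)$ and $\rho=0$ when $\be=\be_J$. Otherwise $q=\cos\beta_J\cos\beta$ and $\rho=\bx^T\be\sin\beta$. Integrating (\ref{der}) gives
\begin{align}
G_{J,\be_J}(\beta_J)-G_J&=\sum_{j\in J}\Big(\frac{\kappa^2\nu_0}{2s}+\frac{\zeta_j}{\sqrt s}\Big)+o(\nu/s),\label{rem}\\
G_{J,\be}(\beta)-G_J&=\boldsymbol\zeta^T\bh+p^2(\bx^T\bh)^2-\Big(\frac{\kappa^2\nu_0}2+o(\nu)\Big)\|\bh\|^2+o(\nu/s),\label{add}
\end{align}
where $\bh=\beta\be$. These hold for all $J$, all admissible $\be$ vanishing on $T$, and all $|\beta|\le\delta_n$.

\smallskip\noindent\textbf{Comparing the two supports.}
Each coordinate of $\boldsymbol\zeta$ has variance at most $(\kappa^2\sigma^2+o(1))/m$. Also $|T\cup S^*|=n^{\theta+o(1)}$ and $\nu^2=2\sigma^2s(1-\theta+o(1))\log n/m$. By (\ref{bern}), with probability $1-o(1)$,
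\[
\zeta_l^2\le(\tau+o(1))\frac{\kappa^2\nu^2}s\quad(l\in T\cup S^*),\qquad
\zeta_l^2\le(1+\tau+o(1))\frac{\kappa^2\nu^2}s\quad(\text{all }l).
\]

Measure scores in units of $\nu/(2s)$. Each term of the sum in (\ref{rem}) is at least $\kappa^2\sqrt{1-\eta}-2\kappa\sqrt\tau-o(1)$. This expression increases in $\kappa$ on the range $\kappa^2\ge16/7$ given by Lemma \ref{const}. By (\ref{eta}) it exceeds $8/7$ by a constant.

In (\ref{add}) we have $p^2(\bx^T\bh)^2\le p^2\mu_r\|\bh_{S^*}\|^2\le\nu_0\|\bh_{S^*}\|^2$. After this substitution we maximize over each coordinate of $\bh$ separately. A coordinate outside $S^*$ contributes at most $(1+\tau)/\sqrt{1-\eta}+o(1)$. A coordinate in $S^*$ contributes at most
\[
\frac{\kappa^2}{\kappa^2-2}\cdot\frac{\tau}{\sqrt{1-\eta}}+o(1)\le\frac{8\tau}{\sqrt{1-\eta}}+o(1).
\]
Since $8\tau<1+\tau$, both contributions are below $8/7$ by a constant, again by (\ref{eta}).

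A competitor as in (\ref{VT'}) adds only $|J|$ coordinates. So (\ref{VT}), (\ref{rem}) and (\ref{add}) give
\[
V(T')<G_J+\frac87|J|\frac{\nu}{2s}<V(T),
\]
contrary to the assumption $V(T')\ge V(T)$. Hence $T$ is a strict $r$-swap minimum with probability $1-o(1)$.\qed

\end{document}
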